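\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\sign}{sign}

\title{Tuning Hyperparameters in Label Propagation:\\ A Simpler Proof of the Tight Pseudo-dimension Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label propagation algorithms classify the nodes of a partially labeled graph, and their accuracy depends on a hyperparameter that can be learned from sample graphs. Du, Huang and Sharma showed that for three classical algorithm families this learning problem has pseudo-dimension $\Theta(\log n)$, where $n$ is the number of nodes. We give one short proof for all three families. The main simplification is in the lower bound, where a linear independence argument replaces three separate gadget computations and the design of an oscillating loss. Our instances are shattered with a constant gap in the loss, so the proof also yields a matching sample complexity lower bound.
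\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning uses similarities between data points to extend a few known labels to a whole dataset. The classical algorithms do this by solving a linear system that contains a tunable hyperparameter. When many problem instances come from one domain, the hyperparameter can be chosen by its average loss on a sample of them. The pseudo-dimension of the class of loss functions bounds how large this sample needs to be.

The main result of \citet[Theorems 3.1--3.3]{du2025} is that this pseudo-dimension is $\Theta(\log n)$ on graphs with $n$ nodes, for each of three families of label propagation algorithms. Most of their proof concerns the lower bound. For each family, they solve the linear system of a weighted four-node gadget, find the hyperparameter value at which its prediction flips, and solve for the weight that moves this threshold to a given place. They then combine gadgets with alternating labels so that the loss oscillates, and align the oscillations with the bit flips of a binary counter.

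We show that these steps can be avoided. On a suitable fully labeled clique the labels form an eigenvector, so the score differences of all three families are given by one scalar function of the hyperparameter. Different cliques give linearly independent functions. An unlabeled node joined to the cliques by very light edges predicts according to the sign of any linear combination of these functions that we choose. Shattering then amounts to picking a basis.

\subsection{Contributions}

\begin{itemize}
\item We prove the three lower bounds with one construction. It needs an eigenvector check, a limit, and linear independence. No threshold is located and no inverse is computed.
\item We derive the three upper bounds from one linear system. Here we keep the root-counting strategy of \citet{du2025}, but their permutation expansion of the adjugate is no longer needed.
\item The proof gives somewhat more than the original. It controls the predictions on labeled nodes too, it removes the assumption that the damping constant of the third family is at least $1/2$, and it shatters with a gap of $1/2$ in the loss (Remarks~\ref{rem:scope} and~\ref{rem:sample}).
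\end{itemize}
In exchange, our edge weights are not given in closed form. \citet{du2025} also give Rademacher complexity bounds for graph neural networks. Those are separate results, which we do not treat.

\subsection{Related Work}

\paragraph{Graph-based Semi-supervised Learning.}
The three families are due to \citet{zhou2003}, \citet{delalleau2005} and \citet{avrachenkov2012}. The diagonal factorization in Section~\ref{sec:families} appears, in random walk form, in the last of these. Our lightly attached nodes obey the weighted average formula with which \citet{delalleau2005} predict at out-of-sample points.

\paragraph{Hyperparameter Selection.}
Bounding the pseudo-dimension by counting intervals of constant loss is standard in data-driven algorithm design \citep{gupta2017,balcan2021much}. The closest work to ours is \citet{du2025}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. Oscillating losses were used before it by \citet{balcan2021data}, for learning the graph itself. Recent lower bounds for general piecewise polynomial objectives \citep{le2026,nguyen2026} are free to design the objective, and the first of them uses interpolating polynomials to do so. In our setting the algorithm is fixed and only the labeled graph can be chosen.

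The last step of our lower bound combines two classical ideas. The signs of an $N$-dimensional space of functions shatter $N$ points \citep{dudley1978}, and shattering $2^m$ points with the dual class shatters $m$ points with the primal class \citep{assouad1983}. Our contribution is the construction that makes these ideas apply to label propagation.

\section{Preliminaries}

\paragraph{Graph-based Semi-supervised Learning.}
Write $[n]=\{1,\dots,n\}$ and fix the number of classes $c\ge2$. An instance $X$ consists of a symmetric nonnegative weight matrix $W\in\R^{n\times n}$, a true class in $[c]$ for each node, and a set $L\subseteq[n]$ of labeled nodes. Let $D$ be the diagonal matrix of degrees $d_v=\sum_w W_{vw}$, and let $\Delta$ be the diagonal $0$-$1$ matrix indicating $L$. The matrix $Y\in\{0,1\}^{n\times c}$ has $Y_{vj}=1$ exactly when $v$ is labeled and has class $j$.

\paragraph{Hyperparameter Selection.}
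An algorithm with hyperparameter $\rho$ computes scores $F^*_\rho\in\R^{n\times c}$. At each node it predicts the class of highest score, breaking ties in a fixed order. Its loss $H_\rho(X)$ is the fraction of the $n$ nodes that it misclassifies. We write $\cH$ for the set of all functions $H_\rho$ of a family, on instances with $n$ nodes.

\begin{definition}[Pseudo-dimension]
The class $\cH$ \emph{shatters} $X^{(1)},\dots,X^{(m)}$ with witnesses $\tau_1,\dots,\tau_m\in\R$ if every $b\in\{\pm1\}^m$ has a parameter $\rho_b$ with $\sign(H_{\rho_b}(X^{(i)})-\tau_i)=b_i$ for all $i$. The largest $m$ for which this is possible is $\Pdim(\cH)$.
\end{definition}

\section{Label Propagation-based Families and Generalization Guarantees}\label{sec:main}

\subsection{Algorithm Families}\label{sec:families}

\paragraph{Local and Global Consistency ($\cF_\alpha$).} For $\alpha\in(0,1)$,
\[F^*_\alpha=(1-\alpha)(I-\alpha D^{-1/2}WD^{-1/2})^{-1}Y.\]

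\paragraph{Smoothing-Based ($\cF_\lambda$).} For $\lambda\in(0,\infty)$,
\[F^*_\lambda=\lambda(D-W+\lambda\Delta)^{-1}Y.\]

\paragraph{Normalized Adjacency Matrix Based ($\cF_\delta$).} For $\delta\in[0,1]$,
\[F^*_\delta=(I-\kappa D^{-\delta}WD^{\delta-1})^{-1}Y,\]
where $\kappa\in(0,1)$ is a fixed damping constant. Remark~\ref{rem:scope} covers other real values of $\kappa$.

\medskip\noindent
We consider all instances on which these formulas are defined. That is, degrees are positive for $\cF_\alpha$ and $\cF_\delta$, and every connected component has a labeled node for $\cF_\lambda$.

\paragraph{A Common Form.}
Put $A=D-tW+s\Delta$ and $Z=A^{-1}D^rY$. Using the factorization $I-tD^{-r}WD^{r-1}=D^{-r}(D-tW)D^{r-1}$, the three families become
\[
\begin{array}{c|ccc}
 & \cF_\alpha & \cF_\lambda & \cF_\delta\\ \hline
(t,s,r) & (\alpha,0,1/2) & (1,\lambda,0) & (\kappa,0,\delta)\\
F^* & (1-\alpha)D^{1/2}Z & \lambda Z & D^{1-\delta}Z
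\end{array}
\]
with $D^0=I$. The matrix $A=(1-t)D+t(D-W)+s\Delta$ is positive definite, because the Laplacian $D-W$ is positive semidefinite and its kernel consists of the vectors that are constant on components.

Scaling a row by a positive number does not change the prediction, so we may use $Z$ in place of $F^*$. For two classes $j\ne l$, let $h=Y_{\cdot j}-Y_{\cdot l}$ and $z=Z_{\cdot j}-Z_{\cdot l}$. Then
\begin{equation}\label{eq:system}
(D-tW+s\Delta)\,z=D^rh.
\end{equation}
We call $z_v$ the \emph{margin} of $j$ over $l$ at node $v$. The signs of the margins determine all predictions.

\subsection{Pseudo-dimension Guarantees}

\begin{theorem}\label{thm:main}
For each of the families $\cF_\alpha$, $\cF_\lambda$ and $\cF_\delta$,
\[\left\lfloor\log_2\frac{n}{4c}\right\rfloor\le\Pdim(\cH)\le4\log_2(cn).\]
In particular, $\Pdim(\cH)=\Theta(\log n)$ for any fixed number of classes.
\end{theorem}

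For $\cF_\delta$ we need a classical consequence of Rolle's theorem, which \citet{du2025} also use. Its proof is recalled in Appendix~\ref{app:rolle}.

\begin{lemma}\label{lem:rolle}
If $\mu_1,\dots,\mu_N>0$ are distinct and $a\in\R^N$ is nonzero, then $x\mapsto\sum_k a_k\mu_k^x$ has at most $N-1$ real zeros.
\end{lemma}

\paragraph{Upper Bound.}
Each margin $z_v$ is continuous in $\rho$, and it either vanishes identically or has at most $n-1$ zeros. Indeed, for $\cF_\alpha$ and $\cF_\lambda$ the right side of \eqref{eq:system} is constant and $A$ is affine in $\rho$, so $z_v\det A$ is a polynomial of degree at most $n-1$ by Cramer's rule. For $\cF_\delta$ the matrix $A$ is constant, so $z_v$ is a linear combination of $d_1^\delta,\dots,d_n^\delta$, and Lemma~\ref{lem:rolle} applies after merging equal degrees.

Suppose that $m\ge4$ instances are shattered, as smaller $m$ already satisfy the bound. Discard the identically zero margins. The others have at most $R=mn\binom c2(n-1)$ zeros in total. All $m$ losses are constant on each of the at most $R+1$ intervals left when these zeros are removed. Counting the zeros as well gives $2^m\le2R+1\le m(cn)^2$. Since $m\le2^{m/2}$, we get $m\le4\log_2(cn)$. \qed

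\paragraph{Lower Bound.}
For $k\ge1$, let $G_k$ be a clique on $2c$ labeled nodes, two from each class. Give an edge weight $2k+1$ if its ends have the same class, and weight $k$ otherwise. Every degree is $\mu_k=2ck+1$.

On $G_k$ we have $Wh=h$ for every pair of classes $j\neq l$. To see this, note that $(Wh)_v$ equals $(2k+1)-2k=1$ in class $j$, equals $-1$ in class $l$, and equals $2k-2k=0$ in any other class. Since $D=\mu_kI$ and $\Delta=I$, the solution of \eqref{eq:system} on $G_k$ is
\begin{equation}\label{eq:clique}
z=g_k(\rho)\,h,\qquad\text{where}\quad g_k(\rho)=\frac{\mu_k^{\,r}}{\mu_k-t+s}>0.
\end{equation}
The functions $g_1,g_2,\dots$ are linearly independent on the parameter interval. For $\cF_\alpha$ and $\cF_\lambda$ they are rational functions with distinct poles, and for $\cF_\delta$ this is Lemma~\ref{lem:rolle}. The next lemma turns any linear combination of them into an instance.

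\begin{lemma}\label{lem:realize}
Let $n>2cN$, let $f=\sum_{k=1}^Na_kg_k$ with $a\in\R^N\setminus\{0\}$, and let $P$ be a finite set of parameters at which $f\ne0$. There is an instance $X$ with $n$ nodes such that, for all $\rho\in P$,
\[
H_\rho(X)=\begin{cases}0&\text{if }f(\rho)>0,\\ 1-2cN/n&\text{if }f(\rho)<0.\end{cases}
\]
\end{lemma}

\begin{proof}
Start with the disjoint union of $G_1,\dots,G_N$, whose nodes form $L$. For $v\in G_k$, put $p_v=\max(a_k,0)$ if $v$ has class $1$, and $p_v=\max(-a_k,0)$ otherwise. Add $n-2cN$ unlabeled nodes of true class $1$, and join each of them to each $v\in L$ with weight $\eta p_v$, where $\eta>0$. As $p\ne0$, all degrees are positive and every component has a labeled node.

Fix $\rho\in P$ and a pair of classes. In the row of \eqref{eq:system} for an unlabeled node $u$, the factor $\eta$ cancels and leaves
\begin{equation}\label{eq:average}
z_u=\frac{t}{\|p\|_1}\sum_{v\in L}p_vz_v.
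\end{equation}
Substitute this into the labeled rows. We obtain a square system for $(z_v)_{v\in L}$ whose matrix and right side differ by $O(\eta)$ from those of the disjoint cliques. The matrix of the disjoint cliques is invertible. Hence, by \eqref{eq:clique},
\[z_v\to g_k(\rho)h_v\quad\text{as }\eta\to0,\qquad\text{for }v\in G_k.\]
So at a labeled node, the margin of its own class over any other class tends to $g_k(\rho)>0$. For the margin of class $1$ over any other class we have $\sum_{v\in G_k}p_vh_v=2a_k$, so \eqref{eq:average} gives $z_u\to2tf(\rho)/\|p\|_1$.

These are finitely many nonzero limits, so for one small $\eta$ all these margins have the signs of their limits. Then, for every $\rho\in P$, all labeled nodes are classified correctly. The unlabeled nodes are all correct if $f(\rho)>0$ and all wrong if $f(\rho)<0$.
\end{proof}

Now let $m=\lfloor\log_2(n/(4c))\rfloor$, which we may assume is positive, and let $N=2^m$. By linear independence, the vectors $g(\rho)=(g_1(\rho),\dots,g_N(\rho))$ lie in no hyperplane through the origin. So $N$ of them form a basis of $\R^N$, which we index as $g(\rho_b)$ for $b\in\{\pm1\}^m$.

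For each $i\in[m]$ there is then an $a\in\R^N$ with $\langle a,g(\rho_b)\rangle=-b_i$ for all $b$. Apply Lemma~\ref{lem:realize} to this $a$ and $P=\{\rho_b\}_b$ to get an instance $X^{(i)}$. Its loss at $\rho_b$ is $0$ if $b_i=-1$, and is $1-2cN/n\ge1/2$ if $b_i=1$. Thus $X^{(1)},\dots,X^{(m)}$ are shattered with all witnesses equal to $1/4$. This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:scope}
The proof is unchanged if the loss is averaged over the unlabeled nodes only. The alternation argument of \citet{du2025} needs that convention for $\cF_\alpha$ and $\cF_\delta$, since in their gadgets a labeled node flips together with the unlabeled one. Their gadget for $\cF_\delta$ also assumes $\kappa\ge1/2$. Our proof covers all $\kappa\in(0,1)$, and Appendix~\ref{app:kappa} extends it to every real $\kappa\notin\{0,1\}$. Both exclusions are necessary: at $\kappa=0$ the scores do not depend on $\delta$, and at $\kappa=1$ they are undefined.
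\end{remark}

\begin{remark}\label{rem:sample}
A pseudo-dimension lower bound does not by itself imply a sample complexity lower bound, because the losses may differ from the witnesses by very little. Our gap of $1/2$ does imply one. Already for $c=2$, finding a parameter whose expected loss is within a small $\epsilon$ of optimal, with probability $0.99$, requires $\Omega(\log n/\epsilon^2)$ instances in the worst case (Appendix~\ref{app:sample}). This matches the $O(\log n/\epsilon^2)$ bound of \citet{du2025}.
\end{remark}

\section{Conclusion}

The tight bounds for all three families follow from two properties of the margins in one linear system. Each margin has few zeros, which gives the upper bound. The margins of small cliques are linearly independent and can be combined by a lightly attached node, which gives the lower bound. The second argument never uses the ordering of the hyperparameter values, so it may also be useful for families with several hyperparameters.

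\begin{thebibliography}{99}

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad. Densit\'e et dimension.
\emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Avrachenkov et~al.(2012)]{avrachenkov2012}
K.~Avrachenkov, P.~Gon\c{c}alves, A.~Mishenin, and M.~Sokol.
Generalized optimization framework for graph-based semi-supervised learning.
In \emph{SIAM International Conference on Data Mining}, 2012. arXiv:1110.4278.

\bibitem[Balcan et~al.(2021)]{balcan2021much}
M.-F. Balcan, D.~DeBlasio, T.~Dick, C.~Kingsford, T.~Sandholm, and E.~Vitercik.
How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design.
In \emph{STOC}, 2021. arXiv:1908.02894.

\bibitem[Balcan and Sharma(2021)]{balcan2021data}
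M.-F. Balcan and D.~Sharma. Data driven semi-supervised learning.
In \emph{NeurIPS}, 2021. arXiv:2103.10547.

\bibitem[Delalleau et~al.(2005)]{delalleau2005}
O.~Delalleau, Y.~Bengio, and N.~Le~Roux.
Efficient non-parametric function induction in semi-supervised learning.
In \emph{AISTATS}, PMLR R5:96--103, 2005.

\bibitem[Du et~al.(2025)]{du2025}
A.~Y. Du, E.~Huang, and D.~Sharma.
Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees.
In \emph{UAI}, PMLR 286:1084--1111, 2025. Theorem numbers refer to arXiv:2502.12937.

\bibitem[Dudley(1978)]{dudley1978}
R.~M. Dudley. Central limit theorems for empirical measures.
\emph{Annals of Probability}, 6(6):899--929, 1978.

\bibitem[Gupta and Roughgarden(2017)]{gupta2017}
R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection.
\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017.

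\bibitem[Le et~al.(2026)]{le2026}
T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen.
Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

\bibitem[Nguyen and Nguyen(2026)]{nguyen2026}
A.~T. Nguyen and V.~A. Nguyen.
Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

\bibitem[Zhou et~al.(2003)]{zhou2003}
D.~Zhou, O.~Bousquet, T.~N. Lal, J.~Weston, and B.~Sch\"olkopf.
Learning with local and global consistency. In \emph{NIPS}, pages 321--328, 2003.

\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:rolle}}\label{app:rolle}

Drop the terms with $a_k=0$ and induct on the number $N$ of terms. A single term has no zeros. For $N>1$, divide the sum by $\mu_N^x$ and differentiate. The result is a sum of the same kind with $N-1$ nonzero terms, so it has at most $N-2$ zeros. By Rolle's theorem the original sum has at most $N-1$ zeros. \qed

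\subsection{Proof of Remark~\ref{rem:scope}}\label{app:kappa}

Let $\kappa\in\R\setminus\{0,1\}$. The scores of $\cF_\delta$ are defined when the degrees are positive and $A=D-\kappa W$ is invertible. This condition does not involve $\delta$, and the upper bound is unchanged.

On $G_k$, the matrix $W$ has eigenvalue $\mu_k$ on constant vectors, eigenvalue $1$ on the vectors $h$, and eigenvalue $-(2k+1)$ on vectors that sum to zero within each class. These vectors span $\R^{2c}$. So the eigenvalues of $A$ are
\[(1-\kappa)\mu_k,\qquad \mu_k-\kappa,\qquad 2k(c+\kappa)+(1+\kappa).\]
The numbers $c+\kappa$ and $1+\kappa$ are not both zero. Hence there is a $k_0$ such that, for all $k>k_0$, the three eigenvalues are nonzero and the second is positive.

Use the cliques $G_{k_0+1},\dots,G_{k_0+N}$ in the lower bound. Their systems are invertible and \eqref{eq:clique} holds. In Lemma~\ref{lem:realize}, the system for the labeled nodes is then invertible for small $\eta$, and by \eqref{eq:average} so is the full system. If $\kappa<0$, define $p$ from $-a$ in place of $a$, which cancels the sign of $t=\kappa$ in \eqref{eq:average}. The rest of the proof is the same. \qed

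\subsection{Proof of Remark~\ref{rem:sample}}\label{app:sample}

We use the standard agnostic lower bound \citep[Theorem 5.2]{anthony1999}. For $0<\epsilon<1/64$, any algorithm that learns a binary class of VC dimension $m$ to excess error $\epsilon$, with probability $0.99$ under every distribution, needs $\Omega(m/\epsilon^2)$ examples.

Let $c=2$, take the shattered instances $X^{(1)},\dots,X^{(m)}$, and put $\theta=1-2cN/n\ge1/2$. By \eqref{eq:average}, at any parameter $\rho$ all unlabeled nodes of $X^{(i)}$ receive the same prediction $\phi_\rho(i)\in\{1,2\}$. Encode an example $(i,y)\in[m]\times\{1,2\}$ as the instance $X^{(i)}$ with the true class of its unlabeled nodes set to $y$. This changes no prediction.

Under any distribution of examples, the expected loss of $\rho$ is at least $\theta\Pr[\phi_\rho(i)\ne y]$. Equality holds at the parameters $\rho_b$, and these realize all $2^m$ maps $[m]\to\{1,2\}$. So if $\rho$ is $\epsilon$-optimal, then $\phi_\rho$ has excess error at most $2\epsilon$ in the class of all such maps. This class has VC dimension $m=\Omega(\log n)$, and the claim follows for $\epsilon<1/128$. \qed

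\end{document}
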